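# Multi-Robot Graph Coverage with Proximity and Movement Constraints: A Short Proof of Fixed-Parameter Tractability

Claude

*Autonomous unpublished manuscript*

## Abstract

In Multi-Robot Formation Graph Coverage, a heterogeneous team must visit all $n$ vertices of a graph in as few steps as possible. The team keeps to a given set $\mathcal F$ of connected formations and moves by prescribed reversible transitions. Mutzari, Aumann and Kraus showed that an optimal traversal can be computed in time $O(n\cdot h(\|\mathcal F\|,d,\mathsf{tw}))$, where $d$ is the maximum degree and $\mathsf{tw}$ the treewidth. We give a short proof of this theorem. As in the original, testing one transition is taken to cost time bounded in the parameters. The proof rests on two facts: (i) a sequence of transitions is a traversal exactly when it looks correct from each single vertex, and (ii) sequences that agree between adjacent bags of a tree decomposition can be merged into one. The algorithm is then a single recurrence. The only outside result used is the computation of a tree decomposition.

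## 1 Introduction

Robots that clean a building or search a disaster site often have to work as a team. A cleaner may depend on a nearby water carrier, and a scout may have to stay within range of a relay. Such requirements restrict both where the robots may stand and how they may move together.

Mutzari, Aumann and Kraus (2025) formalized this task as *Multi-Robot Formation Graph Coverage* (MRFGC). Their main result, Theorem 1 of their paper, is an exact algorithm that is fixed-parameter tractable (FPT) in the size of the formations, the maximum degree and the treewidth, and linear in the number of vertices.

Their proof runs over a nice tree decomposition. A signature lists the configurations that meet a bag, with markers for the periods that the team spends above or below it. Three operations relate the signatures at add, forget and join nodes. Correctness takes two inductions over partial traversals, each split by node type, and an exchange argument.

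**Our Contributions.** We prove the same theorem in the same model, including the linear running time and the construction of the traversal. The main observation is that a bag does not need to know where the team is while it is away.

Let each vertex keep a log of the moves that involve it, and check that each move finds there exactly the robots that the previous one left. Since the number of robots is fixed, these checks force the moves to form one continuous walk (Lemma 2). It remains to choose a short log for each bag so that adjacent bags agree on the moves they share. This is a minimum-cost labeling of a tree. The argument uses no markers, node types, partial traversals or exchange step.

We prove every lemma we use. We do not claim a faster algorithm, and we do not treat the approximation results for trees in the same paper.

## 2 Related Work

We know of no published proof of the theorem other than that of Mutzari, Aumann and Kraus (2025). From them we take the model, the idea of projecting a traversal onto a bag, the counting in Lemma 3, and the Z-Lemma with its reversal argument. Deligkas et al. (2024) also store sequences of configurations at bags, for coordinated motion planning. Jana, Italiano and Mandal (2025) study coverage by connected agents, and give approximation algorithms and exact algorithms for special cases on trees.

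The closest earlier method is *factored planning* (Amir and Engelhardt 2003; Brafman and Domshlak 2006). There, a plan is assembled from local plans that agree on their shared actions. Fabre et al. (2010) find cost-optimal plans in this way by passing messages along a tree. Our gluing lemma and recurrence are elementary instances of that scheme and are not new. Recovering a word from its projections is also a classical theme in trace theory (see Cori and Métivier 1985). What we add is that formation coverage fits this scheme directly, with one check per vertex.

Another standard approach to covering walks replaces the walk by a connected multigraph with prescribed degree parities and applies Euler's theorem (Cygan et al. 2011; Gupta, Sa'ar and Zehavi 2023). One could apply it to the graph of configurations. One must then keep track of parity and connectivity, or invoke a logical meta-theorem that does so (Arnborg, Lagergren and Seese 1991). Keeping the local order of the moves avoids both tasks.

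## 3 Multi-Robot Connected Graph Coverage

Let $G=(V,E)$ be an undirected graph with $n$ vertices, treewidth $\mathsf{tw}$, and degrees at most $d$, where $d\ge1$. A *configuration* $x$ of $k\ge1$ robots gives the number $x(v)$ of robots at each vertex $v$. We write $\mathrm{Occ}(x)=\{v:x(v)\neq0\}$ for its set of *occupied* vertices.

In *Multi-Robot Connected Graph Coverage* (MRCGC), a configuration is *valid* if its occupied vertices induce a connected subgraph. A *transition* is an ordered pair of valid configurations, the second obtained from the first by moving each robot along at most one edge. The goal is a shortest sequence of consecutive transitions that begins and ends with all robots at a given vertex, and during which every vertex is occupied at some time.

## 4 Multi-Robot Formation Graph Coverage

In the general problem the robots have types from a finite set $M$. Now $x(v)\in\mathbb N^M$ lists the number of robots of each type at $v$.

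**Formations.** A *formation* is a connected graph $G_\alpha$ with a configuration $x_\alpha$ of all $k$ robots on it. The input contains an explicit list $\mathcal F$ of formations, of total length $\|\mathcal F\|$. A configuration $x$ on $G$ is *valid* if $x\circ\phi=x_\alpha$ for some formation and some injective, edge-preserving map $\phi:G_\alpha\to G$.

Let $\mathrm{Active}(x)$ be the union of the images of all such maps. Each image is connected and contains the nonempty set $\mathrm{Occ}(x)$. Hence $\mathrm{Active}(x)$ is connected and contains $\mathrm{Occ}(x)$.

**Transitions.** The permitted moves are given by a set $\mathcal L$ of *transpositions*. Each is a pattern graph carrying an unordered pair of configurations that are one step apart. A pair $(x,y)$ of valid configurations is a *transition* if it is a copy in $G$ of one of these patterns. We use only two consequences of the definition:

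- **(T1)** In a transition, each robot moves along at most one edge.
- **(T2)** If $(x,y)$ is a transition, then so is $(y,x)$.

The set $\mathcal L$ does not appear in the time bound. We therefore take one test of whether a pair is a transition to cost time bounded in the parameters, as Mutzari, Aumann and Kraus do in the proof of their Lemma 4. Exhaustive local search achieves this when each pattern graph consists of the vertices of its two formations. Our algorithm accesses $\mathcal L$ only through these tests. Configurations are stored by listing their occupied vertices and robot counts.

**Traversals.** Let $s$ and $f$ be the given valid start and end configurations. A *word* is any finite sequence of transitions,
$$w=(x_1,y_1)(x_2,y_2)\cdots(x_t,y_t),\qquad t\ge0 .$$
The transitions are its *letters*, and $|w|=t$ is its length. For every word we set
$$y_0=s,\qquad x_{t+1}=f .$$
The word is a *traversal* if $y_i=x_{i+1}$ for all $0\le i\le t$, and every vertex is occupied in at least one of $y_0,\dots,y_t$. MRFGC asks for an *optimal* traversal, that is, one of minimum length.

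## 5 Z-Lemma: No Transition Is Used Twice

The first lemma is due to Mutzari, Aumann and Kraus. It will keep the logs short.

**Lemma 1.** *An optimal traversal has no repeated letter.*

*Proof.* Suppose that a traversal has the form $a\,e\,b\,e\,c$, where $e=(x,y)$ is a letter and $a,b,c$ are words. Then $b$ leads from $y$ to $x$. By (T2) we can run it backwards, obtaining a word $\bar b$ that leads from $x$ to $y$ through the same configurations. Thus $a\,\bar b\,c$ is a traversal with two fewer letters. ∎

## 6 Locality Lemma: Traversals Are Checked Vertex by Vertex

The *support* of a transition $(x,y)$ is $\mathrm{Active}(x)\cup\mathrm{Active}(y)$. It is connected, because by (T1) its two connected parts intersect or are joined by an edge.

Let $\Sigma_v$ be the set of transitions whose support contains $v$. It includes every transition $(x,y)$ with $x(v)\ne0$ or $y(v)\ne0$. The *projection* $w|_v$ is obtained from $w$ by deleting all letters outside $\Sigma_v$. This is the log of $v$.

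**Definition 1.** A word $(x_1,y_1)\cdots(x_t,y_t)$ is *good at $v$* if

1. $y_i(v)=x_{i+1}(v)$ for all $0\le i\le t$, and
2. $y_i(v)\ne0$ for some $0\le i\le t$.

**Lemma 2.** *A word $w$ is a traversal if and only if $w|_v$ is good at $v$ for every $v\in V$.*

*Proof.* A traversal is good at every $v$. Deleting a letter $(x,y)$ with $x(v)=y(v)=0$ preserves both conditions, so $w|_v$ is good at $v$ as well.

Conversely, let $w=(x_1,y_1)\cdots(x_t,y_t)$ have good projections. Condition 2 shows that every vertex is occupied in some $y_i$. We prove $y_i=x_{i+1}$ for $0\le i\le t$ by strong induction on $i$.

Take any $v\in\mathrm{Occ}(x_{i+1})$. Let $p$ be the last position among $1,\dots,i$ that holds a letter of $\Sigma_v$, or $p=0$ if there is none. Either $i=t$, or letter $i+1$ lies in $\Sigma_v$. In both cases, Condition 1 for $w|_v$ gives
$$y_p(v)=x_{i+1}(v)\ne0 .$$
If $p<i$, then $x_{p+1}=y_p$ by induction. Letter $p+1$ then lies in $\Sigma_v$, contrary to the choice of $p$. So $p=i$.

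Thus $y_i$ and $x_{i+1}$ agree on $\mathrm{Occ}(x_{i+1})$. This accounts for all $k$ robots of both configurations, so $y_i=x_{i+1}$. ∎

This is why no connectivity test is needed. If a word contained a cycle of moves that the team never reaches, the earliest of those moves would call for a robot that is not there, and a single vertex would detect it.

## 7 Solving MRFGC in Linear FPT-time

We first show that each vertex is involved in few transitions. Put
$$q=\|\mathcal F\|\,d^{\|\mathcal F\|},\qquad g=2(d+1)q^2 .$$

**Lemma 3.** *For every vertex $v$ we have $|\Sigma_v|\le g$. The set $\Sigma_v$ can be listed with at most $g$ transition tests and further time depending only on $\|\mathcal F\|$ and $d$.*

*Proof.* There are at most $\|\mathcal F\|$ ways to choose a formation and a vertex of it to be mapped to $v$. Along a spanning tree of the formation, each further vertex has at most $d$ possible images. So at most $q$ valid configurations have $v$ active, and trying all choices lists them.

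A transition in $\Sigma_v$ has such a configuration $z$ at one of its two ends. Fix a vertex occupied in $z$. By (T1), the other end occupies this vertex or a neighbor of it, which leaves at most $(d+1)q$ candidates. Test each of the resulting pairs. ∎

A *tree decomposition* of $G$ is a tree $\mathcal T$ with a bag $B_j\subseteq V$ at each node $j$. The nodes whose bags contain a given vertex must form a nonempty subtree, and the subtrees of adjacent vertices must intersect. Its width is $\max_j|B_j|-1$. By Bodlaender (1996), a decomposition of width $\mathsf{tw}$ can be found in time $\beta(\mathsf{tw})\cdot n$ for a computable function $\beta$. In particular, it has at most that many nodes. Fix such a decomposition and give it any root $r$.

Let $\Sigma_j=\bigcup_{v\in B_j}\Sigma_v$, and let $w|_j$ be $w$ with all letters outside $\Sigma_j$ deleted. A transition lies in $\Sigma_j$ exactly when its support meets $B_j$. Supports are connected and the subtrees of adjacent vertices intersect, so:

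$$\text{For each transition } e,\text{ the nodes } j \text{ with } e\in\Sigma_j \text{ form a nonempty subtree of }\mathcal T. \tag{1}$$

Call a letter *new at $j$* if $j$ is the top node of its subtree. Equivalently, it lies in $\Sigma_j$ and not in the alphabet of the parent of $j$, if there is a parent. Let $\mathrm{new}_j(u)$ count the positions of a word $u$ whose letters are new at $j$. Each letter is new at exactly one node, so every word $w$ satisfies

$$|w|=\sum_j \mathrm{new}_j(w|_j). \tag{2}$$

**Definition 2.** A word $u$ over $\Sigma_i$ and a word $u'$ over $\Sigma_j$ *agree* if $u|_j=u'|_i$, that is, if their letters from $\Sigma_i\cap\Sigma_j$ form the same sequence.

Projections of a single word always agree. On a tree decomposition the converse holds too.

**Lemma 4 (Gluing).** *For each node $j$, let $w_j$ be a word over $\Sigma_j$. If the words at adjacent nodes agree, then there is a word $w$ with $w|_j=w_j$ for all $j$.*

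*Proof.* Start with $w=w_r$ and process the other nodes, parents before children. We maintain that $w$ uses only letters from the alphabets of processed nodes, and has the required projection at each of these nodes.

Let $j$ be the next node and $i$ its parent. The path from $j$ to any processed node passes through $i$. By (1), a letter of $\Sigma_j$ that belongs to a processed alphabet therefore belongs to $\Sigma_i$. Hence
$$w|_j=(w|_i)|_j=w_i|_j=w_j|_i .$$
In other words, $w|_j$ is already $w_j$, except that the letters new at $j$ are missing.

Scan $w_j$ from left to right. Insert each missing letter into $w$ directly after its predecessor in $w_j$, or at the front of $w$ if it has no predecessor. Now $w|_j=w_j$. The inserted letters belong to no previously processed alphabet, so the earlier projections are unchanged. ∎

### 7.1 FPT Algorithm

**Signatures.** A *signature* at $j$ is a word $u$ over $\Sigma_j$, with no repeated letter, such that $u|_v$ is good at $v$ for every $v\in B_j$. Let $S_j$ be the set of signatures at $j$. A *selection* chooses $w_j\in S_j$ at every node so that adjacent choices agree. Its *cost* is $\sum_j\mathrm{new}_j(w_j)$.

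**The computation.**

1. List every set $S_j$.
2. From the leaves upward, compute for each $u\in S_j$
$$\mathrm{cost}_j(u)=\mathrm{new}_j(u)+\sum_{j'\text{ child of }j}\min\{\mathrm{cost}_{j'}(u') : u'\in S_{j'}\text{ agrees with }u\},$$
where $\min\emptyset=\infty$.
3. If no signature at the root has finite cost, report that there is no traversal. Otherwise choose a cheapest one, follow the minimizers down the tree, and glue the chosen words by Lemma 4.

**Theorem 1** (Mutzari, Aumann and Kraus). *MRFGC, as defined in Section 4, can be solved in time $O(n\cdot h(\|\mathcal F\|,d,\mathsf{tw}))$ for a computable function $h$. In particular, MRCGC is FPT in $k$, $d$ and $\mathsf{tw}$.*

*Proof.* **Correctness.** Let $w$ be an optimal traversal. For $v\in B_j$ we have $(w|_j)|_v=w|_v$. So by Lemmas 1 and 2, the projections $w|_j$ form a selection. By (2), its cost is $|w|$.

Conversely, any selection $(w_j)$ glues to a word $w$ by Lemma 4. Each vertex $v$ lies in some bag $B_j$, and then $w|_v=w_j|_v$ is good at $v$. By Lemma 2, $w$ is a traversal. By (2), its length is the cost of the selection.

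So a selection exists exactly when a traversal does, and a cheapest selection glues to an optimal traversal. Once the word at a node is fixed, the choices in the subtrees of its children are independent. By induction, $\mathrm{cost}_j(u)$ is therefore the least cost of a selection on the subtree of $j$ with $w_j=u$. Hence Step 3 finds a cheapest selection.

**Running time.** By Lemma 3, each $\Sigma_j$ has at most $N=(\mathsf{tw}+1)g$ letters and can be listed in time bounded in the parameters. There are at most $(N+1)^N$ words over $\Sigma_j$ with no repeated letter, and Step 1 checks each of them. Step 2 compares at most $(N+1)^{2N}$ pairs of words per edge of $\mathcal T$.

For the gluing, keep $w$ as a linked list, and store for each position of $w_j$ a pointer to its cell. A node copies the pointers of shared letters from its parent and makes at most $N$ insertions.

The work per node and per edge of $\mathcal T$ thus depends only on the parameters. There are at most $\beta(\mathsf{tw})\cdot n$ nodes, which gives the stated bound.

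**The connected case.** Take as formations all connected graphs on $\{1,\dots,\ell\}$ for $1\le\ell\le k$, with all placements of the $k$ robots that leave no vertex empty. The valid configurations are then exactly the connected ones, and $\|\mathcal F\|$ depends only on $k$. The transitions of MRCGC satisfy (T1) and (T2). They can be tested by trying the $k!$ ways to match the robots of two configurations. So the algorithm applies. ∎

## 8 Applications

The proof adapts directly to several variants. The first two are among the applications proposed by Mutzari, Aumann and Kraus.

1. *Narrow passages, load limits and guards.* Transitions may be forbidden at particular places in $G$. The proof is unchanged, provided that the remaining transitions satisfy (T2) and can be tested in time bounded in the parameters.
2. *Coverage by a designated type.* Suppose that every vertex must be visited by a robot of type $m$. In Condition 2 of Definition 1, require $y_i(v)$ to include such a robot. Lemma 2 holds with the same proof. So does Lemma 1, since the reversal preserves the set of visited configurations.
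3. *Weighted moves.* Suppose that each transition has a positive weight, equal to that of its reverse, and that weights can be added and compared in constant time. The reversal in Lemma 1 strictly lowers the total weight. Letting $\mathrm{new}_j$ sum the weights of the new letters then yields a traversal of minimum weight.
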